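# Boosting the Multiobjective Proximal Point Method Is a Fixed Point Problem: Existence and Sharp Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted proximal point method for multiobjective DC optimization solves a proximal subproblem at $x$, obtains a point $y$, and extrapolates along $y-x$. This requires $y-x$ to be a descent direction at $y$ for all $m$ objectives. We show that this can fail, that a solution for which it holds exists at every noncritical $x$, and we determine the cost of finding one.

Let $\lambda$ be the proximal parameter, and let the convex parts of the objectives be $\mu$-strongly convex with $L$-Lipschitz gradients. If $\lambda\ge 10(L-\mu)^2/L$, a doubly logarithmic number of convex subproblems suffices. If $\lambda$ is below a small absolute multiple of $(L-\mu)^2/L$, the worst-case number is $e^{\Theta(m)}$, even for convex problems and randomized algorithms. For fixed $m\ge3$ and fixed $0<\mu<L$, the deterministic worst case is $\Theta(\lambda^{2-m})$ as $\lambda\to0$. For convex quadratics the problem is PPAD-complete. We apply the results to the growth of a multiproduct firm with strongly concave profits.

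**Keywords:** Multiobjective programming, proximal point method, DC function, oracle complexity, PPAD, multiproduct firm.

**2020 Mathematics Subject Classification:** 90C29, 90C26, 90C60, 65K05, 47H10.

## 1. Introduction

We consider the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=G-H,\tag{1}$$
where the components of $G,H:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable. The vector proximal point method of Bonnel, Iusem and Svaiter [6] was adapted to (1) by Bento et al. [5]; see [20] for a recent variant. Given $x$ and $\lambda>0$, it selects a weakly Pareto solution
$$y\in\operatorname{argmin}_w\Big\{G(v)-JH(x)(v-x)+\frac\lambda2\|v-x\|^2e\ :\ F(v)\preceq F(x)\Big\},\tag{2}$$
where $e=(1,\dots,1)$.

For $m=1$, the displacement $y-x$ is still a descent direction at $y$. Aragón Artacho, Fleming and Vuong [2] used this fact to boost the DC algorithm with a line search, and worst-case rates are given in [1]. Cruz Neto et al. [10] proposed the same acceleration for several objectives. Their line search needs
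$$JF(y)(y-x)\prec0.\tag{3}$$
We call a solution of (2) *boostable* if it satisfies (3). The proof of [10, Proposition 3.2] asserts that every solution $y\ne x$ is boostable, but this is false (Example 3.1). So one has to ask whether boostable points exist and what it costs to find them.

The aim of this paper is to answer both questions. Cost is counted in *calls*. A call solves one scalarized convex subproblem exactly and returns values and gradients. In (B) and (C), each $G_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0\le\mu<L$.

- **(A)** A boostable point exists at every noncritical $x$, for every $\lambda>0$ (Theorem 3.2).
- **(B)** The cost has a threshold at $\lambda\asymp(L-\mu)^2/L$. If $\lambda\ge10(L-\mu)^2/L$, a doubly logarithmic number of calls suffices, independently of $m$ and $n$. If $\lambda\le c'(L-\mu)^2/L$, for an absolute constant $c'>0$, then $e^{\Theta(m)}$ calls are necessary in the worst case and sufficient, with or without randomization (Corollary 5.5).
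- **(C)** Fix $m$ and $0<\mu<L$, and let $\lambda\to0$. Two objectives need $O(\log(1/\lambda))$ calls. For $m\ge3$, the deterministic worst-case cost is $\Theta(\lambda^{2-m})$ (Theorem 5.6).
- **(D)** For convex quadratic objectives, finding a boostable point is PPAD-complete (Theorem 5.7).

The lower bounds use $H=0$ and strongly convex objectives. For such problems a single call returns a Pareto optimum dominating $x$. Thus one boosted iteration can be exponentially harder than the whole optimization problem.

We obtain (A)–(C) by studying a more basic object, the backward Euler step of the multiobjective steepest descent dynamics of [3, 4, 14]. For one objective this step is the proximal map. For several objectives we show that its residual can be reduced cheaply to order $(L-\mu)^2/(L+\lambda)$, and that going below this order is exponentially expensive (Theorems 4.2 and 5.2). We know of no earlier complexity bounds for this step or for boostable points.

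Several ideas come from elsewhere. The existence proof is the classical excess demand argument, and for $\lambda=0$ the step is a form of Lindahl equilibrium [12, 15]. Encoding arbitrary maps in convex objectives is in the spirit of the Sonnenschein–Mantel–Debreu theorem [11]. Our hard map follows the path constructions of Lin and Sternfeld [18], Hirsch, Papadimitriou and Vavasis [16], and Rubinstein [19]. The path is hidden by random directions, as in [7].

Section 2 contains definitions and tools. Section 3 proves existence and states a well-defined boosted method, and Section 4 treats convergence. Section 5 contains the complexity bounds. Section 6 returns to the multiproduct firm of [10].

## 2. Multiobjective optimization

The relations $\preceq$ and $\prec$ are componentwise, and $\Sigma$ is the unit simplex of $\mathbb R^m$. We write $\operatorname{osc}v=\max_iv_i-\min_iv_i$. The point $x$ is *Pareto critical* if the number
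$$s(x):=\min_{u\in\Sigma}\|JF(x)^\top u\|$$
is zero. Throughout, $x$ is a noncritical point, and
$$\phi(z):=G(x+z)-G(x)-JH(x)z,\qquad \zeta(z):=J\phi(z)z,\qquad B(z):=\zeta(z)-\phi(z).$$
The components of $\phi$ are convex, $\phi(0)=0$ and $J\phi(0)=JF(x)$. In particular, $B\succeq0$.

**Definition 2.1.** Let $\lambda,\varepsilon\ge0$. A vector $z\neq0$ is an *$\varepsilon$-equilibrium step* if, for some $u\in\Sigma$,
$$\|J\phi(z)^\top u+\lambda z\|\le\varepsilon\|z\|,\qquad \zeta(z)\preceq(\varepsilon-\lambda)\|z\|^2e.\tag{4}$$
A vector $z$ is *proximal* if $J\phi(z)^\top u+\lambda z=0$ for some $u\in\Sigma$.

A proximal vector is nonzero, since $x$ is noncritical, and it satisfies $\langle u,\zeta(z)\rangle=-\lambda\|z\|^2$. For $\lambda>0$ and $\varepsilon=0$, (4) says that $-\lambda z$ is the element of least norm in $\operatorname{conv}\{\nabla\phi_i(z)\}$. When $H=0$, this is the backward Euler step of the steepest descent dynamics with step size $1/\lambda$.

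**Lemma 2.2.** *Let $\lambda>0$ and $y=x+z$.*

(a) *We have $F(y)-F(x)\preceq\zeta(z)$ and $JF(y)z\preceq\zeta(z)$. If $z$ is proximal and $\zeta(z)\prec0$, then $y$ is boostable.*

(b) *If $H=0$ and $y$ is boostable, then $z$ is a proximal $\lambda$-equilibrium step.*

**Proof.** (a) Convexity gives $F(y)-F(x)\preceq\phi(z)\preceq\zeta(z)$. Monotonicity of each $\nabla H_i$ gives the second inequality. If $\zeta(z)\prec0$, then $y$ is feasible in (2) and satisfies (3). If $z$ is proximal, then $y$ minimizes a convex combination of the objectives in (2), so it is a weakly Pareto solution.

(b) Here $\zeta(z)=JF(y)z\prec0$, so $F(y)\prec F(x)$ by (a). The constraint in (2) is therefore inactive, and the first-order condition says that $z$ is proximal. □

The complexity results use the following assumption.

**(S)** Each $G_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0\le\mu<L$, $\lambda\ge0$, and $M:=\lambda+\mu>0$.

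Under (S) we put
$$\bar\mu=\frac{L+\mu}2,\qquad\delta=\frac{L-\mu}2,\qquad\Delta=\frac{(L-\mu)^2}{L+\lambda}.$$

**Lemma 2.3.** *Under (S), with $D=(\|z\|+\|z'\|)\|z-z'\|$,*
$$\|B(z)-B(z')\|_\infty\le\tfrac L2D,\qquad\operatorname{osc}\big(B(z)-B(z')\big)\le\delta D.$$

**Proof.** Let $q$ have a $K$-Lipschitz gradient, and let $z_t$ run along the segment from $z$ to $z'$. The derivative of $\langle\nabla q(z_t),z_t\rangle-q(z_t)$ equals $\langle\frac d{dt}\nabla q(z_t),z_t\rangle$ almost everywhere. So the total change is at most $KD/2$. Apply this to $q=\phi_i$ with $K=L$, and to $q=\phi_i-\frac{\bar\mu}2\|\cdot\|^2$ with $K=\delta$. □

**Definition 2.4.** In a *call*, an algorithm chooses a proper closed convex function $R$ on $\mathbb R^n$ and a convex nondecreasing function $\sigma$ on $\mathbb R^m$ with $\sigma(v+te)=\sigma(v)+t$. It receives a minimizer $z$ of $\sigma\circ\phi+R$, together with $\phi(z)$ and $J\phi(z)$. Computation between calls is free.

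Calls include weighted-sum and min-max proximal subproblems with any center and parameter. They also include first-order queries, by taking for $R$ the indicator of a point. Every call made in this paper has a unique answer.

**Lemma 2.5.** *Let $\phi$ and $\phi^0$ have strongly convex components, those of $\phi^0$ with modulus $\nu$. Suppose $\|\phi-\phi^0\|_\infty\le b$ everywhere. Then the minimizers of $\sigma\circ\phi+R$ and $\sigma\circ\phi^0+R$ are within distance $2\sqrt{b/\nu}$.*

**Proof.** The two functions differ by at most $b$, and the second is $\nu$-strongly convex. Hence $\frac\nu2\|z-z^0\|^2\le2b$. □

So if $\phi^0$ is known, the answer to a call is determined by the restriction of $\phi$ to a small known ball. We also need two published results.

**Theorem 2.6** (Chen and Deng [8]). *Fix $d\ge2$ and a sufficiently large $\Lambda$. Consider the task of finding $w$ with $\|f(w)-w\|\le\eta$, for a $\Lambda$-Lipschitz map $f:[0,1]^d\to[0,1]^d$. Its deterministic worst-case cost is $\Theta(\eta^{1-d})$ evaluations of $f$ as $\eta\to0$.*

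**Lemma 2.7** (Lasry and Lions [17]). *If $\psi:\mathbb R^p\to[-1,1]$ is $K$-Lipschitz and $\tau>0$, then*
$$\psi^\tau(w)=\sup_z\inf_y\Big\{\psi(y)+\frac{\|z-y\|^2}{4\tau}-\frac{\|w-z\|^2}{2\tau}\Big\}$$
*has a $1/\tau$-Lipschitz gradient.*

The formula shows directly that $\psi^\tau$ is $K$-Lipschitz, takes values in $[-1,1]$, and satisfies $|\psi^\tau-\psi|\le K^2\tau$. Moreover, $\psi^\tau(w)$ depends only on the values of $\psi$ within distance $6K\tau$ of $w$.

## 3. Proximal point method

**Example 3.1.** Take $H=0$, $x=0$, $\lambda=1$ and $F(v)=\frac12\big((v-1)^2,(v-3)^2\big)$. The point $y=3/2$ minimizes $F_2(v)+v^2/2$ and satisfies $F(y)\prec F(0)$, so it solves (2). But $F_1'(y)(y-x)=3/4>0$, and every extrapolation increases $F_1$.

The optimality condition of (2) controls only a weighted sum of the derivatives in (3), whereas the proof in [10] uses it for each component. A suitable choice of weights repairs this.

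**Theorem 3.2.** *Let each $G_i$ be $\mu$-strongly convex, with $\mu,\lambda\ge0$ and $\lambda+\mu>0$. Then a $0$-equilibrium step $z$ exists. If $\lambda>0$, the point $y=x+z$ is boostable and $JF(y)z\preceq-\lambda\|z\|^2e$.*

**Proof.** For $u\in\Sigma$, let $z(u)$ minimize $\langle u,\phi\rangle+\frac\lambda2\|\cdot\|^2$. Strong convexity gives
$$(\lambda+\mu)\|z(u)-z(u')\|\le\|J\phi(z(u))^\top(u-u')\|,$$
so $z(\cdot)$ is continuous. By Brouwer's theorem, the map
$$u\mapsto\operatorname{proj}_\Sigma\big(u+\zeta(z(u))\big)\tag{5}$$
has a fixed point. There, $\zeta_i(z)\le\langle u,\zeta(z)\rangle=-\lambda\|z\|^2$ for every $i$. Now apply Lemma 2.2(a). □

**Algorithm 1.** Choose $x^0$, $\beta\in(0,1)$ and parameters $0<a\le\lambda_k\le b$. For $k=0,1,\dots$:

1. Stop if $x^k$ is Pareto critical.
2. Find a proximal $(\lambda_k/2)$-equilibrium step $d^k$ at $x^k$ for $\lambda=\lambda_k$. Put $y^k=x^k+d^k$.
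3. Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $F(y^k+t_kd^k)\preceq F(y^k)+\beta t_kJF(y^k)d^k$.
4. Put $x^{k+1}=y^k+t_kd^k$.

Step 2 is possible by Theorem 3.2. Step 3 terminates because $JF(y^k)d^k\prec0$.

## 4. Convergence analysis

**Proposition 4.1.** *Algorithm 1 satisfies*
$$F(x^{k+1})\preceq F(x^k)-\tfrac{\lambda_k}2(1+\beta t_k)\|d^k\|^2e.$$
*If some $F_i$ is bounded below, every cluster point of $\{x^k\}$ is Pareto critical.*

**Proof.** The inequality follows from Lemma 2.2(a) and Step 3. It implies $d^k\to0$. Pass to the limit along a subsequence in $(JG(y^k)-JH(x^k))^\top u^k=-\lambda_kd^k$, where $u^k\in\Sigma$. □

The difficulty lies in Step 2. The following inner iteration makes one call per step and does not use $\mu$ or $L$.

**Algorithm 2.** Put $z^0=0$ and
$$z^{j+1}=\operatorname*{argmin}_z\Big\{\max_i\big[\phi_i(z)+B_i(z^j)\big]+\frac\lambda2\|z\|^2\Big\}.$$

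**Theorem 4.2.** *Under (S), Algorithm 2 finds a proximal $\varepsilon$-equilibrium step with $\varepsilon<10\Delta$ within*
$$1+\Big\lceil\log_2\log_2\frac{2(L+\lambda)}{L-\mu}\Big\rceil$$
*calls.*

**Proof.** The vector $z^{j+1}$ is proximal, with a weight $u$ supported on the indices that attain the maximum. Put
$$\omega_j=\operatorname{osc}\big(B(z^{j+1})-B(z^j)\big),\qquad\varepsilon_j=\omega_j/\|z^{j+1}\|^2.$$
Since $\zeta=\phi+B$, we have $\zeta_i(z^{j+1})\le\langle u,\zeta(z^{j+1})\rangle+\omega_j$ for all $i$. So $z^{j+1}$ is an $\varepsilon_j$-equilibrium step. Lemma 2.3 gives $\varepsilon_0\le\delta$.

Let $a=4\delta/M$. If $a>1/3$, then $L+\lambda=M+2\delta<14\delta$. Hence $\varepsilon_0\le\delta<3.5\Delta$, and we are done.

Suppose $a\le1/3$. Add the strong convexity inequalities of two consecutive subproblems at their minimizers. This gives
$$M\|z^{j+2}-z^{j+1}\|^2\le\omega_j.$$
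With $\theta_j=\sqrt{\varepsilon_j/M}$, it reads $\|z^{j+2}-z^{j+1}\|\le\theta_j\|z^{j+1}\|$. If $\theta_j\le1/3$, then $\|z^{j+1}\|\le\frac32\|z^{j+2}\|$, and Lemma 2.3 yields $\varepsilon_{j+1}\le4\delta\theta_j$. That is, $\theta_{j+1}^2\le a\theta_j$.

Since $\theta_0\le\sqrt a/2<1/3$, induction gives $\theta_j\le1/3$ and $\theta_j\le a^{1-2^{-j-1}}$. Once $2^j\ge\log_2(1/a)$,
$$\varepsilon_j\le2Ma^2=32\delta^2/M\le\tfrac{28}3\Delta,$$
where we used $L+\lambda\le7M/6$. Finally, $1/a\le2(L+\lambda)/(L-\mu)$. □

## 5. Complexity analysis

### 5.1. Upper bounds for smaller residuals

**Proposition 5.1.** *Assume (S) and $0<\varepsilon\le L$. A proximal $\varepsilon$-equilibrium step can be found deterministically with the following numbers of calls, none of which depends on $n$.*

(a) *$e^{O(m)}$, with a constant depending only on $\mu,L,\lambda,\varepsilon$.*

(b) *If $\mu>0$ and $\lambda\le L$: $O(\log(2L/\varepsilon))$ for $m=2$, and $O(\varepsilon^{2-m})$ for $m\ge3$, with constants depending only on $m,\mu,L$.*

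**Proof.** One call gives $s=s(x)$. Put $\rho=2s/M$ and $\kappa=L\rho^2$. For $v\in\mathbb R^m$, let
$$\sigma_v(g)=\max_{u\in\Sigma}\Big\{\langle u,g\rangle-\frac\kappa2\|u-v\|^2\Big\}.$$
One call gives the minimizer $z(v)$ of $\sigma_v\circ\phi+\frac\lambda2\|\cdot\|^2$ on the ball $\|z\|\le\rho$. Put
$$u(v)=\operatorname{proj}_\Sigma\big(v+\phi(z(v))/\kappa\big),\qquad\Psi(v)=u(v)+B(z(v))/\kappa\in[0,2]^m.$$
Then $z(v)$ minimizes $\langle u(v),\phi\rangle+\frac\lambda2\|\cdot\|^2$ on the ball.

*Continuity.* Let primes denote the quantities associated with $v'$. Strong convexity gives $M\|z-z'\|^2\le-\langle u-u',\phi(z)-\phi(z')\rangle$. Together with firm nonexpansiveness of the projection, this yields
$$\kappa\|u-u'\|^2+M\|z-z'\|^2\le\kappa\langle u-u',v-v'\rangle.$$
By Lemma 2.3,
$$\|\Psi(v)-\Psi(v')\|_\infty\le\big(1+\sqrt{L/M}\big)\min\Big\{\|v-v'\|,\sqrt{2\|v-v'\|_\infty}\Big\}.\tag{6}$$
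The map $\widetilde\Psi=\Psi-\Psi_me$ sends the $(m-1)$-dimensional cube $\{v:v_m=0,\ \|v\|_\infty\le2\}$ into itself.

*Approximate fixed points suffice.* Suppose that
$$\|\widetilde\Psi(v)-v\|_\infty\le\eta:=\frac{\varepsilon M^2}{8L(L+\lambda)^2}.$$
The vector $v+\phi(z)/\kappa-u$ is normal to $\Sigma$ at $u$. Up to a multiple of $e$, it is within $\eta$ of $\zeta(z)/\kappa$ in the maximum norm. Also $\langle u,\zeta(z)\rangle\le-\lambda\|z\|^2$, by comparing $z$ with $0$ in its optimality condition. Therefore
$$\zeta_i(z)\le-\lambda\|z\|^2+\frac{\varepsilon s^2}{(L+\lambda)^2}\quad\text{for all }i.\tag{7}$$
We have $\langle\nabla\phi_i(0),z\rangle\le\zeta_i(z)-\mu\|z\|^2$. Averaging with weights that attain $s$ gives
$$M\|z\|^2-s\|z\|\le\frac{\varepsilon s^2}{(L+\lambda)^2}<\frac{2s^2}M.$$
Hence $\|z\|<\rho$, so $z$ is proximal. It follows that $s\le(L+\lambda)\|z\|$, and (7) becomes the second condition in (4).

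*Counting.* The map $\widetilde\Psi$ has a fixed point. By the Hölder bound in (6), searching a grid whose mesh does not depend on $m$ proves (a). By the Lipschitz bound in (6), bisection and Theorem 2.6 prove (b). □

### 5.2. An exponential lower bound

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $\mu,L,\lambda$ be as in (S), $m=2p$ and $n=p+1$. Suppose a randomized algorithm returns a $c\Delta$-equilibrium step with probability at least $1/2$, for every problem satisfying (S) with $H=0$ and $x=0$ noncritical. Then it makes at least $\frac14e^{m/3200}-2$ calls in the worst case.*

Odd $m$ is covered by repeating an objective. We first construct a map whose approximate fixed points all lie at the end of a long path.

Call $v_0,\dots,v_N\in\{\pm p^{-1/2}\}^p$ *admissible* if $|\langle v_j,v_k\rangle|\le1/20$ for $j\ne k$. Let $\gamma:\mathbb R\to\mathbb R^p$ satisfy $\gamma(j)=v_j$, be affine between consecutive integers, and be constant on $(-\infty,0]$ and on $[N,\infty)$. Let $\rho(w)$ be the distance from $w$ to this path. If $w$ is within distance less than $1/8$ of the segment $[v_k,v_{k+1}]$, then
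$$\max\{\langle v_k,w\rangle,\langle v_{k+1},w\rangle\}\ge0.35,\qquad\langle v_j,w\rangle<\tfrac14\quad(j\ne k,k+1).\tag{8}$$
On $\{\rho<1/8\}$, define
$$\ell(w)=\frac{\sum_jj\,(\langle v_j,w\rangle-\frac14)_+}{\sum_j(\langle v_j,w\rangle-\frac14)_+}.$$
By (8), $\ell$ is locally $10$-Lipschitz, and $\ell(w)\in[k,k+1]$ near $[v_k,v_{k+1}]$.

Let $\alpha_1$ equal $2$ on $[0,\frac1{30}]$ and $-2$ on $[\frac1{15},\infty)$. Let $\alpha_2$ equal $1$ on $[0,\frac1{15}]$ and $0$ on $[\frac1{10},\infty)$. Both are affine in between. Set
$$T_N(w)=\alpha_2(\rho(w))\,\gamma\big(\ell(w)+\alpha_1(\rho(w))\big)+\big(1-\alpha_2(\rho(w))\big)v_0,$$
with $T_N(w)=v_0$ when $\rho(w)\ge1/10$.

**Lemma 5.3.** *For admissible vectors the following hold.*

(a) *Each component of $\sqrt p\,T_N$ takes values in $[-1,1]$ and is $K$-Lipschitz, with $K=320$.*

(b) *If $\|T_N(w)-w\|\le1/30$, then $\|w\|\le2$ and $\max\{\langle v_{N-1},w\rangle,\langle v_N,w\rangle\}\ge0.35$.*

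(c) *Let $0\le k\le N-2$. Suppose $\|\hat w\|>2$, or $\langle v_j,\hat w\rangle\le1/10$ for all $j>k$. Then $T_N=T_{k+2}$ within distance $1/10$ of $\hat w$.*

**Proof.** (a) The components of $\sqrt p\,\gamma$ are bounded by $1$ and $2$-Lipschitz. The slopes of $\alpha_1$ and $\alpha_2$ are at most $120$ and $30$ in absolute value. This gives $2(10+120)+2\cdot30=320$.

(b) The norm bound follows from $\|T_N\|\le1$. Let $[v_k,v_{k+1}]$ be a segment nearest to $w$.

Suppose first that $T_N(w)$ is not on the path. Then $1/15<\rho(w)<1/10$, $k\ge1$, and $T_N(w)\in\operatorname{conv}\{v_j:j\le k-1\}$. By (8), one of $v_k,v_{k+1}$ has inner product at least $0.3$ with $w-T_N(w)$. This is impossible.

So $T_N(w)$ is on the path. Then $\rho(w)\le1/30$ and $T_N(w)=\gamma(\ell(w)+2)$. If $k\le N-2$, this point lies in $\operatorname{conv}\{v_j:j\ge k+2\}$, which gives the same contradiction. Hence $k=N-1$, and (8) concludes.

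(c) In the first case both maps equal $v_0$ on the ball. In the second case, points $w$ of the ball have $\langle v_j,w\rangle\le1/5$ for $j>k$. By (8), they are at distance at least $1/8$ from each segment $[v_j,v_{j+1}]$ with $j>k$. So $\min\{\rho,1/8\}$ is the same for both paths. Where $\rho<1/8$, the function $\ell$ is also the same, and $\ell+\alpha_1\le k+2$. □

Apply Lemma 2.7 to the components of $\sqrt p\,T_N$ with $\tau=1/(60K^2)$, and call the result $\sqrt p\,S$. Then $\|S-T_N\|\le1/60$. On any ball of radius $1/20$, the map $S$ is determined by $T_N$ on the concentric ball of radius $1/10$.

We now encode $S$ in convex objectives. Multiplying $F$ and $\lambda$ by a constant, we may assume $\bar\mu+\lambda=1$. Then $\delta\le\bar\mu\le1$ and $\Delta\le4\delta^2$.

Let $b_1,\dots,b_m$ be the vectors $\pm\sqrt p$ times the coordinate vectors of $\mathbb R^p$. Their convex hull contains every $S(w)$, because $\|S(w)\|_\infty\le p^{-1/2}$. For $\xi=(t,w)\in\mathbb R\times\mathbb R^p$, put
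$$P_i(\xi)=\sin t\,\langle b_i,S(w)\rangle.$$
The gradient $\nabla P_i$ is bounded by $A:=10^7$ and is $A$-Lipschitz. Let $r=10^{-5}\delta/A$ and $e_0=(1,0)$. Writing $y=e_0+r\xi$, define
$$F_i(y)=\frac{\bar\mu}2\|y\|^2-\langle(1,rb_i),y\rangle+r^3P_i(\xi).\tag{9}$$
The last term has an $rA$-Lipschitz gradient in $y$, and $rA<\delta$. So $F_i$ is strongly convex and (S) holds. The origin is noncritical, since every $\nabla F_i(0)$ has a negative first coordinate.

**Lemma 5.4.** *If $y=e_0+r(t,w)$ is an $\varepsilon$-equilibrium step for (9) at $x=0$, with $\varepsilon\le10^{-5}r^2$, then $\|T_N(w)-w\|\le1/30$.*

**Proof.** We have $\nabla F_i(y)+\lambda y=rg_i$, where $g_i=\xi-(0,b_i)+r\nabla P_i(\xi)$. So (4) reads
$$r\Big\|\sum_iu_ig_i\Big\|\le\varepsilon\|y\|,\qquad r\langle g_i,y\rangle\le\varepsilon\|y\|^2\quad\text{for all }i.\tag{10}$$
Since $\sum_ib_i=0$ and $\sum_iP_i=0$, averaging the second inequalities gives
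$$\langle y-e_0,y\rangle=rt+r^2\|\xi\|^2\le\varepsilon\|y\|^2.\tag{11}$$
Hence $\|y\|\le2$. With $\bar b=\sum_iu_ib_i$, the first inequality in (10) now gives
$$|t|\le2r,\qquad\|w-\bar b\|\le2rA.$$
Returning to (11), we get $\|\xi\|\le2$.

Write $S=S(w)$. Direct computation gives
$$\langle g_i,y\rangle=\langle\xi,y\rangle+r\big(\langle b_i,S-w\rangle+E_i\big),$$
where $E_i=(\cos t-1)\langle b_i,S\rangle+r\langle\nabla P_i,\xi\rangle$ satisfies $|E_i|\le3rA$. By (10), $\langle g_i,y\rangle-\sum_lu_l\langle g_l,y\rangle\le8\varepsilon/r$. Therefore
$$\langle b_i-\bar b,S-w\rangle\le8\varepsilon/r^2+6rA\quad\text{for all }i.$$
By convexity, we may replace $b_i$ by $S$. Using $\|S-w\|\le3$, we obtain
$$\|S-w\|^2\le8\varepsilon/r^2+12rA\le2\cdot10^{-4}<60^{-2}.$$
Together with $\|S-T_N\|\le1/60$, this proves the claim. □

**Proof of Theorem 5.2.** Take $c=10^{-30}$, so that $c\Delta\le10^{-5}r^2$. At the price of one extra call, which reveals $F(0)$, we may assume that calls refer to $F$ instead of $\phi=F-F(0)$. Let $Q$ be the resulting number of calls, and put $N=2Q+2$.

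Apply Lemma 2.5 to the known quadratic part of (9), with $b=r^3$ and $\nu=\delta$. In the variable $\xi$, the answer to a call is within $2\sqrt{r/\delta}<1/20$ of a point determined by the call alone. So each call determines a center $\hat w$, and its answer depends only on $T_N$ within distance $1/10$ of $\hat w$.

Draw $v_0,\dots,v_N$ independently and uniformly. Consider a fictitious run in which the $q$-th call is answered from the instance built on $T_{2q}$. The run is stopped if $v_0,\dots,v_{2q}$ are not admissible. Let $\hat w^1,\dots,\hat w^Q$ be the centers, and let $\hat w^{Q+1}$ be the $w$-coordinate of the output. Then $\hat w^q$ is independent of the vectors $v_j$ with $j>2q-2$.

Consider the event that the vectors are admissible and that, for every $q\le Q+1$,
$$\|\hat w^q\|>2\qquad\text{or}\qquad\langle v_j,\hat w^q\rangle\le\tfrac1{10}\ \text{ for all }j>2q-2.$$
By Hoeffding's inequality and a union bound, its complement has probability at most
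$$\big(N(N+1)+(Q+1)N\big)e^{-p/800}\le8(Q+1)^2e^{-p/800}.$$
On this event, Lemma 5.3(c) shows by induction that the fictitious run coincides with the real run on $T_N$. By Lemmas 5.3(b) and 5.4, its output is not a $c\Delta$-equilibrium step.

The algorithm succeeds with probability at least $1/2$ on every admissible instance, so the event has probability at most $1/2$. Thus $Q+1\ge\frac14e^{p/1600}$. □

**Corollary 5.5.** *Assume (S) and $\lambda>0$.*

(a) *If $\lambda\ge10(L-\mu)^2/L$, Algorithm 2 finds a boostable point within the number of calls in Theorem 4.2.*

(b) *If $\lambda\le\frac c2(L-\mu)^2/L$, the worst-case number of calls needed to find a boostable point, over all dimensions $n$, is $e^{\Theta(m)}$ as $m\to\infty$. This holds for deterministic and for randomized algorithms.*

**Proof.** In (a), we have $\lambda\ge10\Delta$, so Theorem 4.2 and Lemma 2.2(a) apply. In (b), we have $\lambda\le c\Delta$, so Lemma 2.2(b) and Theorem 5.2 give the lower bound. Proposition 5.1(a) with $\varepsilon=\lambda/2$ gives the upper bound. □

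We have not tried to optimize the constants $10$ and $c$.

### 5.3. A fixed number of objectives

**Theorem 5.6.** *Fix $m\ge3$ and $0<\mu<L$. Under (S), the deterministic worst-case cost of an $\varepsilon$-equilibrium step is $\Theta(\varepsilon^{2-m})$ calls as $\varepsilon\to0$, uniformly for $0\le\lambda\le L$. The cost of a boostable point is $\Theta(\lambda^{2-m})$ as $\lambda\to0$. The lower bounds hold with $H=0$ and $n=m$. For $m=2$, a boostable point costs $O(\log(1/\lambda))$ calls.*

**Proof.** By Proposition 5.1(b) and Lemma 2.2, only the lower bound for equilibrium steps remains. Normalize $\bar\mu+\lambda=1$, and note that $\delta$ stays bounded away from zero. Below, $C$ denotes constants depending only on $m$.

*Construction.* Let $d=m-1$, and let $f$ be a map as in Theorem 2.6, with $\Lambda$ fixed in terms of $d$. Extend $f$ to $\mathbb R^d$ by first projecting onto the cube. Choose $b_1,\dots,b_m\in\mathbb R^d$ whose convex hull contains the closed $1$-neighborhood of the cube.

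Let $\nu(w)$ be the unit vector along $f(w)-w$, with $\nu(w)=0$ at fixed points. Let $\vartheta\ge0$ be a smooth compactly supported function whose integer translates sum to $1$. For $0<h\le1$, put
$$V(w)=\sum_{g\in h\mathbb Z^d}\vartheta\big((w-g)/h\big)\nu(g).$$
Then $\|V\|\le1$ and $\|D^kV\|\le Ch^{-k}$ for $k=1,2$. Moreover,
$$\|V(w)-\nu(w)\|\le\frac{Ch}{\|f(w)-w\|}.\tag{12}$$

Let $\chi$ be a smooth cutoff on $\mathbb R^m$, equal to $1$ on the ball of radius $2+\max_i\|b_i\|$. For small $r>0$, write $y=e_0+r\xi$ with $\xi=(t,\omega)$, and put $w=\omega/(1+rt\chi(\xi))$. Define
$$W_i=\frac{t^2}2+\frac12\|w-b_i\|^2+rh^2\sin(t/h)\langle b_i,V(w)\rangle,\qquad F_i(y)=r^2W_i-\frac\lambda2\|y\|^2.$$
The change of variables $\xi\mapsto(t,w)$ differs from the identity by a compactly supported map of $C^2$-norm at most $Cr$. Hence
$$\|\nabla_\xi W_i-\xi+(0,b_i)\|\le Cr,\qquad\|\nabla_\xi^2W_i-I\|\le Cr.$$
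Fix $r$ small, depending only on $m,\mu,L$. Then the Hessian of $F_i$ is within $\delta/2$ of $\bar\mu I$, with or without the sine term. So (S) holds. Also $x=0$ is noncritical, since $\partial_tW_i<0$ there for all $i$.

*Simulation.* The sine term contributes at most $Cr^3h^2$ to $F_i$. By Lemma 2.5, the answer to a call lies, in the variable $\xi$, in a known ball of radius $Ch$. On this ball, $F$ is determined by $C$ values of $f$, and so is $F(0)$. Thus each call can be simulated with $C$ evaluations of $f$.

*Decoding.* Let $h=\varepsilon/r^3$, and let $y$ be an $\varepsilon$-equilibrium step with weight $u$. Put $\bar b=\sum_iu_ib_i$. The first condition in (4) gives $\|\xi-(0,\bar b)\|\le Cr+r^2h(1+r\|\xi\|)$. So $\|y\|\le2$ and $\chi=1$ near $\xi$.

In that region $y=(1+rt)(1,rw)$, so moving $y$ along its ray changes only $t$. Taking derivatives in the variables $(t,w)$, we have
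$$\langle\nabla F_i(y)+\lambda y,y\rangle=r(1+rt)\,\partial_tW_i.$$
Therefore (4) implies
$$\Big\|\sum_iu_i\nabla_{(t,w)}W_i\Big\|\le Cr^2h,\qquad\partial_tW_i=t+rh\cos(t/h)\langle b_i,V(w)\rangle\le Cr^2h.$$
The first inequality gives $|t|\le Crh\le h$ and $\|w-\bar b\|\le Crh$. Subtracting the weighted mean in the second gives $\langle b_i-\bar b,V(w)\rangle\le Cr$ for all $i$.

Suppose $f(w)\ne w$, and let $a=f(w)+\nu(w)$. This point lies in $\operatorname{conv}\{b_i\}$, so
$$\langle a-\bar b,V(w)\rangle\le Cr,\qquad\text{while}\qquad\langle a-\bar b,\nu(w)\rangle\ge1-Cr.$$
For small $r$, this forces $\|V(w)-\nu(w)\|\ge1/C$. By (12), $\|f(w)-w\|\le Ch$, and this bound also holds when $f(w)=w$. The projection of $w$ onto the cube satisfies the same bound. Theorem 2.6 now gives $\Omega(h^{1-d})=\Omega(\varepsilon^{2-m})$ calls. □

### 5.4. Quadratic objectives

The obstruction persists when the objectives are given explicitly.

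**Theorem 5.7.** *Let $F_1,\dots,F_m$ be convex quadratics, $H=0$, $\lambda>0$ and $x$ noncritical, with all data rational. Finding a rational boostable point is PPAD-complete. It remains hard when all Hessian eigenvalues lie in $[1-\frac1m,1+\frac1m]$ and $1/\lambda$ is bounded by a polynomial in $m$.*

**Proof.** *Membership.* Let $N$ be the input size. The map (5) is computable exactly in polynomial time at rational points, and it has Lipschitz constant $2^{\operatorname{poly}(N)}$. Finding a point that such a map moves by at most a given rational $\eta>0$ is in PPAD [13]. At such a point $u$, with $z=z(u)$,
$$\zeta_i(z)\le-\lambda\|z\|^2+\eta\big(\sqrt2+\|\zeta(z)\|\big).$$
We have $\|\zeta(z)\|\le2^{\operatorname{poly}(N)}$ and $\|z\|\ge s(x)/(L+\lambda)\ge2^{-\operatorname{poly}(N)}$, where $L$ bounds the Hessians. So a suitable $\eta=2^{-\operatorname{poly}(N)}$ gives $\zeta(z)\prec0$, and Lemma 2.2(a) applies.

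*Hardness.* Finding a $1/k$-approximate Nash equilibrium of a $k\times k$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard [9]. Rescale the payoff matrices $A_1,A_2$ to $[\frac12,1]$, and put
$$m=2k,\qquad P=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix},\qquad\eta=\frac1{32k}.$$
It suffices to find $u\in\Sigma$ with
$$\max_i(Pu)_i\le u^\top Pu+\eta.\tag{13}$$
Indeed, let $p$ and $q$ be the masses of the two blocks of $u$. Then $\frac14\le2pq+\eta$, so $pq\ge\frac1{16}$. The normalized blocks have total regret at most $\eta/(pq)\le16\eta$ in the rescaled game.

Put $C=P+I$ and $\Gamma=m+1$, which bounds $\|P\|$ and $\|C\|$. Let $r=\eta/(10\Gamma^2)$, $\lambda=\eta r^2/8$ and $x=0$. For $y=(t,w)\in\mathbb R\times\mathbb R^m$, define
$$F_i(y)=\frac{1-\lambda}2\|y\|^2-t-rw_i+r(t-1)(Cw)_i.$$
The Hessian eigenvalues are within $\lambda+r\Gamma\le1/m$ of $1$, and the origin is noncritical.

Let $y$ be boostable. By Lemma 2.2(b), there is $u\in\Sigma$, computable by linear programming, with
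$$t-1=-r\,u^\top Cw,\qquad w=ru-r(t-1)C^\top u.$$
Since $r\Gamma\le1/2$, these equations give $\|w\|\le2r$, $|t-1|\le2r^2\Gamma$ and $\|w-ru\|\le2r^3\Gamma^2$. Hence
$$\begin{aligned}\langle\nabla F_i(y),y\rangle&=(1-\lambda)\|y\|^2-t+r(Pw)_i+2r(t-1)(Cw)_i\\&=(1-\lambda)\|y\|^2-t+r^2(Pu)_i+E_i,\end{aligned}$$
with $|E_i|\le10r^4\Gamma^3$. These numbers are negative, and their $u$-weighted mean is $-\lambda\|y\|^2\ge-4\lambda$. Therefore
$$(Pu)_i-u^\top Pu\le4\lambda/r^2+20r^2\Gamma^3\le\eta,$$
which is (13). □

**Remark 5.8.** For strongly convex $F$ and $y\ne x$, the inequality $F(y+t(y-x))\preceq F(y)$ for some $t>0$ implies (3). So the lower bounds apply to every line search along $y-x$ that increases no objective. They do not apply to methods that skip the boost, or that search in another direction, such as the steepest descent direction at $y$.

## 6. Application to the multiproduct firm

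The firm in [10] wants to grow while improving the profit of each of its units. We let each of the $m$ profits depend on the whole activity vector $x\in\mathbb R^n$, so that the units affect one another. Let the profits be $-F_i$, where each $F_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient and $0<\mu<L$.

Call a move from $x$ to $y$ *unanimous* if no profit decreases at any stage along the segment $[x,y]$. By convexity, this means $JF(y)(y-x)\preceq0$. Put $\theta=1-\mu/L$. The steepest descent step of size $1/L$ is unanimous and gives $s(y)\le\theta s(x)$. The next result shows how much better a single move can be.

**Corollary 6.1.** *Let $x$ be noncritical.*

(a) *Some unanimous move from $x$ ends at a Pareto optimum.*

(b) *A unanimous move with $s(y)\le21\theta^2s(x)$ can be found with $O(1+\log\log(2/\theta))$ calls.*

(c) *Finding a unanimous move with $s(y)\le\frac c2\theta^2s(x)$ requires $e^{\Omega(m)}$ calls in the worst case, even with randomization.*

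**Proof.** Write $z=y-x$.

(a) Apply Theorem 3.2 with $\lambda=0$. The point $y$ is the unique minimizer of a weighted sum of the $F_i$, so it is Pareto optimal.

(b) Apply Theorem 4.2 with $\lambda=20L\theta^2$. Then $10\Delta\le\lambda/2$, so $JF(y)z\preceq-\frac\lambda2\|z\|^2e$ and $s(y)\le\lambda\|z\|$. Strong convexity gives
$$s(x)\ge(\mu+\lambda/2)\|z\|=L(1-\theta+10\theta^2)\|z\|\ge0.975L\|z\|.$$

(c) The function $s$ is $L$-Lipschitz, so such a move has $s(x)\le2L\|z\|$. Hence $s(y)\le cL\theta^2\|z\|$, and $z$ is a $c\Delta$-equilibrium step for $\lambda=0$. Apply Theorem 5.2. □

In (a), the vectors $-u_i\nabla F_i(y)$ are Lindahl prices for the change $y-x$: they sum to zero, and each assigns that change the value zero. So the firm can always reach efficiency in one straight move that no unit opposes at any stage. With subexponential effort, however, the best guarantee for one such move is, up to constants, that of two steepest descent steps.
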